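# Optimal Localized Inference for Arbitrary Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized inference answers a marginal query from a small region grown around the query variable. We determine how closely such an expansion can track the best region chosen with knowledge of the entire model. Error is measured exactly, as the largest effect that the exterior can have on the query under any evidence. For every graphical model with positive potentials, and with no assumption of correlation decay, we give a deterministic expansion whose first $2K$ nodes have at most $1+\lceil\log_2K\rceil$ times the error of the best $K$ nodes, for all $K$ at once. For attractive Ising models at any temperature the factor is 2. Both factors are asymptotically optimal for deterministic algorithms, including the constants. If the competing region only has to work for one fixed piece of evidence, the number of nodes that must be read rises from linear to quadratic in $K$, up to a logarithm.

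## 1 Introduction

A graphical model may be far too large to read even when its user wants a single marginal. Localized inference reads a small region around the query variable and solves the model there. Its accuracy depends on which region is chosen, and the choice has to be made before the rest of the model is seen.

Chen, Peng and Liu (2017) bound the error of a region with Dobrushin's comparison theorem and grow the region greedily against that bound. They ask for tighter bounds and better expansion algorithms. Two difficulties lie behind these questions. Dobrushin's condition can be destroyed by one hub or a few strong edges, even when a small region determines the query. Moreover, an error bound does not say whether the region found is nearly as good as the best one.

In this work, we remove the decay assumption, replace the bound by the exact worst-case error, and find the optimal guarantee. Let $\mathrm{opt}(K)$ be the smallest error of any region with at most $K$ nodes. Fix $M>1$ and allow the algorithm to read $MK$ nodes.

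1. On every model with positive potentials, the algorithm reaches error $(1+\lceil\log_MK\rceil)\,\mathrm{opt}(K)$. Degrees, alphabets, factor sizes and interaction strengths are unrestricted (Theorem 1).
2. On attractive Ising models it reaches $\frac{M}{M-1}\mathrm{opt}(K)$ at every temperature (Theorem 2). The same factor holds for minimizing the Dobrushin bound (Theorem 3). Both versions have polynomial-time implementations, the first randomized and up to an additive error.
3. No deterministic algorithm asymptotically improves the factor in Theorem 1 or Theorem 2 (Theorem 4).
4. Against regions tailored to fixed evidence, reading $O(K^2)$ nodes suffices and reading $\Omega(K^2/\log K)$ can be necessary. Actually finding such a region can take exponentially many (Theorem 5).

**Related Work.** Growing a subnetwork around a query goes back at least to Draper and Hanks (1994). Local bounds on marginals appear in Ihler (2007) and Mooij and Kappen (2008), and query-specific schedules in Chechetka and Guestrin (2010). The closest work is Chen, Peng and Liu (2017). We know of no published guarantee that compares an expansion with the best region. Local samplers now have strong worst-case guarantees under uniqueness or coupling independence (arXiv:2612.19537, arXiv:2612.31093). They return samples rather than a region with a guaranteed error, and we do not compete with them.

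We borrow several ideas. Comparing a search with the cheapest certificate follows Charikar et al. (2002). Our credits resemble primal-dual growth (Goemans and Williamson, 1995). The logarithm comes from the greedy set cover argument and its integrality gap, both familiar from subadditive valuations (Bhawalkar and Roughgarden, 2011). Theorem 2 uses the inequality of Ding, Song and Sun (2023), and the observation of Bresler, Koehler and Moitra (2019) that the GHS inequality gives submodularity. Theorem 5 adapts the certificate argument of Blum and Impagliazzo (1987) and its standard AND–OR example.

## 2 Background on Graphical Models

A model on a finite set $V$ of variables with finite alphabets is a distribution
$$\mu(x)\propto\prod_a\psi_a(x_a),\qquad \psi_a>0.$$
An Ising model has $x_v\in\{-1,+1\}$ and
$$\mu(x)\propto\exp\Big(\sum_{uv}J_{uv}x_ux_v+\sum_vh_vx_v\Big).$$
It is *attractive* if all $J_{uv}\ge0$. The fields $h_v$ may have either sign.

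Fix a query node $i$. A *region* is any set $\alpha\subseteq V$ containing $i$. Its *frontier* $F(\alpha)$ consists of the nodes outside $\alpha$ that share a factor with a node of $\alpha$.

A *probe* of a node reveals the scopes and tables of the factors containing it. An *expansion algorithm* first probes $i$ and then repeatedly probes a frontier node. We write $\alpha_T$ for its region after $T$ probes, or for its final region if it stops earlier.

*Evidence* on $\alpha$ is a likelihood $e(x)=\prod_{v\in\alpha}e_v(x_v)$, where each $e_v$ is nonnegative and not identically zero. We consider two classes:

- **Hard evidence:** each $e_v$ is either constant or the indicator of one state.
- **Soft evidence:** the functions $e_v$ are arbitrary.

Unless we name a class, a statement holds for either one. Under hard evidence the error defined below depends on the model's own fields, so it gives credit for strong fields that shield the query. Throughout, $\|\cdot\|$ is total variation distance, and $a(S)=\sum_{v\in S}a_v$ for a vector $a$.

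## 3 Localized Inference and Boundary Influence

For an assignment $\tau$ of $V\setminus\alpha$, let $\mu_\alpha^{e,\tau}$ be the marginal of $x_i$ given $\tau$ and the evidence $e$. It depends on $\tau$ only through $F(\alpha)$. Define
$$\mathrm{err}(\alpha)=\sup_e\max_{\tau,\tau'}\big\|\mu_\alpha^{e,\tau}-\mu_\alpha^{e,\tau'}\big\|,\qquad \mathrm{opt}(K)=\min_{|A|\le K}\mathrm{err}(A),$$
where the minimum is over all regions $A$.

Up to a factor of two, $\mathrm{err}(\alpha)$ is the best worst-case accuracy attainable from $\alpha$. Whatever evidence is placed on the whole graph, the true posterior is a mixture of the $\mu_\alpha^{e,\tau}$. Solving the region with any one boundary condition therefore has error at most $\mathrm{err}(\alpha)$. Conversely, a method that sees only $\alpha$ cannot tell whether the frontier was observed at $\tau$ or at $\tau'$, so its worst-case error is at least $\mathrm{err}(\alpha)/2$.

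For $S\subseteq F(\alpha)$, define the *influence*
$$f_\alpha(S)=\sup_e\max\Big\{\big\|\mu_\alpha^{e,\tau}-\mu_\alpha^{e,\tau'}\big\|:\tau=\tau'\text{ outside }S\Big\}.$$
The probes of $\alpha$ determine $f_\alpha$, and $f_\alpha(F(\alpha))=\mathrm{err}(\alpha)$. In particular, an algorithm has enough information to certify its own error.

**Lemma 1.** *For any model and any regions $\alpha$ and $A$:*

*(a) $f_\alpha$ is monotone, and $f_\alpha(S\cup S')\le f_\alpha(S)+f_\alpha(S')$.*

*(b) $f_\alpha(F(\alpha)\setminus A)\le\mathrm{err}(A)$.*

*(c) If $A\subseteq\alpha$, then $\mathrm{err}(\alpha)\le\mathrm{err}(A)$.*

Part (b) takes the place of correlation decay. The best region is unknown, but the part of the current frontier that it omits must have small influence, and influence can be evaluated locally. All proofs are in the appendix.

## 4 Credit-based Expansion

Probing the node that lowers the error most can fail badly. Take an Ising model under soft evidence in which two paths leave $i$. The first has two nodes, with couplings $1,J$. The second is long, with couplings $\varepsilon,1,1,\dots$.

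By identity (3) below, a region has error $\tanh(H_1+H_2)$. Here $\tanh H_k$ is the product of $\tanh J_{uv}$ along path $k$ up to its frontier node, and $H_k=0$ once that path is exhausted. Thus $\mathrm{opt}(3)\le\varepsilon$. However, the gain from the first probe on the short path tends to zero as $J\to\infty$. For any given budget and large enough $J$, the greedy rule stays on the long path, and its error remains at least $\tanh1$.

We instead let frontier nodes accumulate credit, and probe a node once its credit pays for the probe.

> **Algorithm 1: Credit-based expansion**
>
> 1. Probe $i$. Set $\alpha=\{i\}$ and $z_v=0$ for all $v$.
> 2. While $F(\alpha)\neq\emptyset$:
>    - Compute a probability vector $\pi$ on $F(\alpha)$ by one of the rules below.
>    - Set $s=\min\{(1-z_v)/\pi_v:\pi_v>0\}$ and $z\leftarrow z+s\pi$.
>    - Probe a node attaining the minimum and add it to $\alpha$.

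Let $\pi_t$ be the vector computed from $\alpha_t$.

**Lemma 2.** *Suppose that the loop runs at least $T$ times. For every region $A$ with $|A|\le K$, some $t\le T$ satisfies $\pi_t(A)\le(K-1)/T$.*

We therefore need a rule that gives much of its credit to every accurate region for as long as the current error is large. Fix $M>1$. For nonempty $B\subseteq F(\alpha)$, let
$$r_\alpha(B)=\min\big\{f_\alpha(N):N\subseteq B,\ |B\setminus N|<|B|/M\big\}.\tag{1}$$
This is the influence that $B$ is sure to retain when less than a $1/M$ fraction of it is removed. The *general rule* takes $\pi$ to be uniform on a set $B$ that maximizes $r_\alpha(B)$.

**Theorem 1.** *For every model and every $M>1$, Algorithm 1 with the general rule satisfies*
$$\mathrm{err}(\alpha_{\lfloor MK\rfloor})\le\big(1+\lceil\log_MK\rceil\big)\,\mathrm{opt}(K)\qquad\text{for all }K\ge1.$$

The algorithm is given neither $K$ nor a target accuracy, so one ordering of the nodes serves every budget. For example, if $\mathrm{opt}(K)=O(K^{-\gamma})$ at the query, then $\mathrm{err}(\alpha_T)=O(T^{-\gamma}\log T)$, whatever the shape of the good regions. For a known $K\ge2$, the choice $M=K^{1/k}$ gives error at most $(k+1)\,\mathrm{opt}(K)$ from $K^{1+1/k}$ probes.

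## 5 Constant-factor Bounds

The logarithm disappears when the error can be divided additively among the frontier nodes. In both cases below we construct shares $a_v\ge0$ and run Algorithm 1 with $\pi=a/a(F(\alpha))$, stopping if all shares vanish. Neither rule has a parameter.

First consider an attractive Ising model. Keep only the edges that meet $\alpha$, and set all fields to zero. In this reduced model, let
$$m_\alpha(S)=\mathbb E[x_i\mid x_v=+1\text{ for all }v\in S].$$
List the frontier in any order as $v_1,\dots,v_n$, and set
$$a_{v_k}=m_\alpha(\{v_1,\dots,v_k\})-m_\alpha(\{v_1,\dots,v_{k-1}\}).\tag{2}$$

**Theorem 2.** *For every attractive Ising model under soft evidence,*
$$\mathrm{err}(\alpha)=m_\alpha(F(\alpha)),\tag{3}$$
*and Algorithm 1 with the shares (2) satisfies*
$$\mathrm{err}(\alpha_T)\le\frac{T}{T-K+1}\,\mathrm{opt}(K)\qquad\text{for all }1\le K\le T.$$

Identity (3) is a direct consequence of Ding, Song and Sun (2023). The new statement is the guarantee for the expansion. At $T=\lfloor MK\rfloor$ its factor is less than $M/(M-1)$.

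Next consider the setting of Chen, Peng and Liu. Let $C_{jk}$ be the largest change in total variation that altering $x_k$ can cause in the conditional law of $x_j$ given all other variables. A probe of $j$ determines row $j$ of $C$. Assume that $c=\max_j\sum_kC_{jk}<1$, and set
$$a_v=\sum_{j\in\alpha}\big[(I-C_{\alpha\alpha})^{-1}\big]_{ij}\,C_{jv},\qquad \mathrm{Dob}(\alpha)=\sum_{v\in F(\alpha)}a_v.\tag{4}$$
This is the analogue, for two boundary conditions, of their localized bound.

**Theorem 3.** *If $c<1$, then $\mathrm{err}(\alpha)\le\mathrm{Dob}(\alpha)$ under hard evidence, and Algorithm 1 with the shares (4) satisfies*
$$\mathrm{Dob}(\alpha_T)\le\frac{T}{T-K+1}\min_{|A|\le K}\mathrm{Dob}(A)\qquad\text{for all }1\le K\le T.$$

The factor depends neither on the degree nor on the gap $1-c$.

### Computational Complexity

All costs depend only on the part of the model that has been read.

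Under hard evidence and with at most $q$ states per variable, the general rule can be evaluated by enumeration in $q^{O(|\alpha\cup F(\alpha)|)}$ operations. Like brute-force inference on the region, it takes exponential time.

The shares (4) require one linear solve per step. For Ising models, $C_{jk}$ may be replaced throughout by its upper bound $\tanh|J_{jk}|$, provided that the row sums stay below one.

The shares (2) can be estimated with the algorithm of Jerrum and Sinclair (1993). For a budget $T$, the bound of Theorem 2 then holds with an extra additive term $\eta$ and with probability at least $1-\delta$. The time is polynomial in the size of the probed data, $1/\eta$ and $\log(1/\delta)$, at every temperature.

## 6 Lower Bounds

The next result shows that the gap between Theorems 1 and 2 is real. The algorithm may know $K$ and $M$ and may use unlimited computation.

**Theorem 4.** *Fix $M>1$ and let $K\to\infty$. For every deterministic expansion algorithm:*

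*(a) There is a model with binary variables and an acyclic factor graph on which*
$$\mathrm{err}(\alpha_{\lfloor MK\rfloor})>(1-o(1))\,\log_MK\cdot\mathrm{opt}(K).$$

*(b) There is an attractive Ising model on a tree on which*
$$\mathrm{err}(\alpha_{\lfloor MK\rfloor})>\Big(\frac{M}{M-1}-o(1)\Big)\mathrm{opt}(K).$$

## 7 Localized Inference with Fixed Evidence

So far a region has had to remain accurate when further variables are observed. We now drop this requirement. Absorb the given evidence, assumed positive, into the potentials. Let $\mathrm{err}_0(\alpha)$ be defined like $\mathrm{err}(\alpha)$ but with $e\equiv1$. In this section the size of the competing region includes its frontier:
$$\mathrm{opt}_0(K)=\min\{\mathrm{err}_0(A):|A\cup F(A)|\le K\}.$$
On graphs of bounded degree this changes sizes by a constant factor only.

**Theorem 5.** *Let the query variable be binary.*

*(a) For every $K$ and $\eta>0$, there is a deterministic algorithm that makes at most $2K^2$ probes and estimates $\mu(x_i=1)$ within $2\,\mathrm{opt}_0(K)+\eta$ on every model.*

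*For every $\varepsilon\in(0,1/4)$, the following hold for randomized algorithms, even on attractive Ising trees of maximum degree three with $\mathrm{opt}_0(K)\le\varepsilon$.*

*(b) Estimating the marginal within $1/4$ with probability $2/3$ requires $\Omega(K^2/\log K)$ probes.*

*(c) Reaching a region with $\mathrm{err}_0<1-2\varepsilon$ with probability $2/3$ requires $2^{\Omega(K)}$ probes.*

Part (a) bounds probes only, and by (c) its answer cannot in general come with a certifying region. Stability under further observations, which the Dobrushin bound has automatically, is what allows a good region to be found at linear cost.

## 8 Conclusion

Choosing a nearly optimal region does not require correlation decay. With $M$ times as many nodes as the best region, the optimal deterministic loss in accuracy is $(1+o(1))\log_MK$ for general models and tends to $M/(M-1)$ for attractive Ising models.

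Two questions remain open. Our logarithmic lower bound uses one factor of large arity, and we do not know whether the logarithm is needed for Ising models with couplings of both signs. We also have not determined the optimal factors for randomized expansions.

## Appendix

### Proof of Lemma 1

(a) Monotonicity follows from the definition. Suppose that $\tau$ and $\tau'$ differ only on $S\cup S'$. Let $\tau''$ equal $\tau'$ on $S$ and $\tau$ elsewhere. It is a valid boundary condition because the potentials are positive. The triangle inequality through $\mu_\alpha^{e,\tau''}$ gives subadditivity.

(b) Let $e$ be evidence on $\alpha$, and let $\tau,\tau'$ differ only on $F(\alpha)\setminus A$. In particular they agree on $A\setminus\alpha$. Define evidence $e'$ on $A$ by keeping $e_v$ for $v\in A\cap\alpha$ and observing $x_v=\tau_v$ for $v\in A\setminus\alpha$. It belongs to the same class as $e$.

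Conditioning on the variables in $\alpha\setminus A$ writes $\mu_\alpha^{e,\tau}$ as a mixture of the distributions $\mu_A^{e',\zeta}$, where $\zeta$ ranges over assignments of $V\setminus A$. The same holds for $\mu_\alpha^{e,\tau'}$, with the same $e'$. These distributions form a set of diameter at most $\mathrm{err}(A)$, and taking the convex hull does not increase the diameter.

(c) If $A\subseteq\alpha$, then $F(\alpha)\setminus A=F(\alpha)$. Apply (b). ∎

### Proof of Lemma 2

Let $s_t\ge0$ be the step length in iteration $t$. After $T$ iterations, $T$ distinct nodes have credit one, so $\sum_{t\le T}s_t\ge T$. No credit exceeds one, and $i$ receives none, so $\sum_{t\le T}s_t\pi_t(A)\le K-1$. Hence a weighted average of the numbers $\pi_t(A)$ is at most $(K-1)/T$. ∎

### Proof of Theorem 1

Let $A$ attain $\varepsilon=\mathrm{opt}(K)$, and put $T=\lfloor MK\rfloor>M(K-1)$. If the loop runs fewer than $T$ times, the final frontier is empty and the error is zero. Otherwise Lemma 2 gives $t\le T$ with $\pi_t(A)<1/M$. Write $\alpha=\alpha_t$ and $F=F(\alpha)$, and let $B$ be the set chosen at that step.

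We have $|B\cap A|<|B|/M$, so $N=B\setminus A$ is admissible in (1). By Lemma 1(a,b), $f_\alpha(N)\le\varepsilon$. Since $B$ maximizes $r_\alpha$, it follows that
$$r_\alpha(B')\le\varepsilon\qquad\text{for every nonempty }B'\subseteq F.$$

Start from $B_0=F\cap A$, which has fewer than $K$ elements. While $B_j$ is nonempty, choose $N_j\subseteq B_j$ with $f_\alpha(N_j)\le\varepsilon$ such that $B_{j+1}=B_j\setminus N_j$ has fewer than $|B_j|/M$ elements. This process ends after at most $\lceil\log_MK\rceil$ steps.

The sets $F\setminus A,N_0,N_1,\dots$ cover $F$, and each has influence at most $\varepsilon$. Lemma 1(a,c) now gives
$$\mathrm{err}(\alpha_T)\le f_\alpha(F)\le(1+\lceil\log_MK\rceil)\,\varepsilon.\qquad∎$$

### Proof of Theorem 2

Write $\langle x_i\rangle_g$ for the mean of $x_i$ in a finite attractive Ising model with fields $g$. Infinite fields fix spins. We use four known facts. For the first two, see Friedli and Velenik (2017, Chapter 3).

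- **FKG.** $\langle x_i\rangle_g$ is nondecreasing in each $g_v$.
- **Griffiths.** If $g\ge0$, it is also nondecreasing in each coupling.
- **GHS** (Griffiths, Hurst and Sherman, 1970). If $g\ge0$, then $\partial^2\langle x_i\rangle_g/\partial g_u\partial g_v\le0$.
- **Ding, Song and Sun** (2023, Theorem 1.1). If $b\ge0$ and $\min(|g_v|,b_v)<\infty$ for all $v$, then
$$\langle x_i\rangle_{g+b}-\langle x_i\rangle_{g-b}\le\langle x_i\rangle_b-\langle x_i\rangle_{-b}.$$

Soft evidence amounts to an arbitrary choice of fields on $\alpha$. By FKG, the extreme boundary conditions are all plus and all minus. Apply the last inequality with $b=\infty$ on $F(\alpha)$ and $b=0$ on $\alpha$. Total variation is half the difference of the means, so $\mathrm{err}(\alpha)\le m_\alpha(F(\alpha))$. The evidence $e_v(x_v)=e^{-h_vx_v}$ cancels the fields and attains equality. This proves (3).

Write $F=F(\alpha)$. The shares (2) are nonnegative by FKG. Since $m_\alpha(\emptyset)=0$ by symmetry, they sum to $a(F)=\mathrm{err}(\alpha)$.

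Integrating the GHS inequality in two fields from $0$ to $\infty$ shows that the increment $m_\alpha(S\cup\{v\})-m_\alpha(S)$ is nonincreasing in $S$. Fix $N\subseteq F$. For each $v_k\in N$, removing from (2) the earlier nodes outside $N$ can only increase the increment. The resulting increments telescope, so $a(N)\le m_\alpha(N)$.

Now let $A$ be any region, and consider the zero-field model that defines $m_\alpha(F\setminus A)$. Restore all edges of the full graph and fix every spin outside $A$ to $+1$. By Griffiths and FKG, the mean of $x_i$ does not decrease. By the Markov property, the new mean is $m_A(F(A))=\mathrm{err}(A)$. Hence
$$a(F\setminus A)\le\mathrm{err}(A).\tag{5}$$

Let $A$ attain $\mathrm{opt}(K)$. If the loop runs fewer than $T$ times, the final error is zero. Otherwise, at the step $t$ given by Lemma 2,
$$\frac{T-K+1}{T}\,\mathrm{err}(\alpha_t)\le(1-\pi_t(A))\,a(F)=a(F\setminus A)\le\mathrm{opt}(K).$$
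Lemma 1(c) completes the proof. ∎

### Estimation of the Shares

Jerrum and Sinclair give a fully polynomial randomized approximation scheme for the partition function of any zero-field attractive Ising model. Let $Z_S$ be the partition function of the reduced model restricted to configurations that are constant on $S$. Contracting $S$ shows that their scheme applies to $Z_S$. For nonempty $S$ we have $m_\alpha(S)=2Z_{S\cup\{i\}}/Z_S-1$.

With $n=|F|$, estimate each value of $m_\alpha$ in (2) within $\eta/(4n)$. Subtract $\eta/(2n)$ from each estimated difference and take the positive part. The resulting shares satisfy $a_v-\eta/n\le\hat a_v\le a_v$.

Thus (5) holds for $\hat a$, and $\hat a(F)\ge\mathrm{err}(\alpha)-\eta$. If all estimated shares vanish, the error is at most $\eta$. Otherwise the last step of the proof above gives the bound with an extra $\eta$. Median amplification and a union bound over all estimates give failure probability at most $\delta$.

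### Proof of Theorem 3

We use Dobrushin's comparison theorem in the following form (Föllmer, 1982). Suppose that one of two distributions on a finite product space has interaction matrix entrywise at most $C'$, whose row sums are below one. Suppose also that their single-site conditional laws at $j$ differ by at most $b_j$ in total variation. Then their marginals at $i$ differ by at most $[(I-C')^{-1}b]_i$.

If $i$ is observed, the two marginals coincide. Otherwise apply the theorem to the unobserved nodes of $\alpha$ under two boundary conditions. We may take $C'$ to be the corresponding submatrix of $C$, and $b_j=\sum_{v\in F(\alpha)}C_{jv}$. The Neumann series of $C'$ is entrywise at most that of $C_{\alpha\alpha}$, so $\mathrm{err}(\alpha)\le\mathrm{Dob}(\alpha)$.

Consider the random walk from $i$ that moves from $j$ to $k$ with probability $C_{jk}$ and is killed with the remaining probability. The share $a_v$ is the probability that its first exit from $\alpha$ is at $v$. So $\mathrm{Dob}(\alpha)$ is the probability that it ever leaves $\alpha$, which is nonincreasing in $\alpha$.

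A walk that reaches $F(\alpha)\setminus A$ has left $A$. Therefore $a(F(\alpha)\setminus A)\le\mathrm{Dob}(A)$. This is (5) with $\mathrm{Dob}$ in place of $\mathrm{err}$, and the last step of the proof of Theorem 2 applies unchanged. ∎

### Proof of Theorem 4

Put $T=\lfloor MK\rfloor$. Both parts use the following construction.

**Lemma 3.** *Let $g$ be a monotone subadditive function on subsets of $[m]$, with $g(\emptyset)=0$ and $G=g([m])>0$. Suppose that, for all positive integers $\ell_1,\dots,\ell_m$ with sum at most $T-1+m$, some $N\subseteq[m]$ satisfies*
$$\sum_{k\notin N}\ell_k\le K-1,\qquad g(N)\le G/R.$$
*Then, for every deterministic expansion algorithm and every $0<R'<R$, some model has $\mathrm{err}(\alpha_T)>R'\,\mathrm{opt}(K)$.*

*Proof.* All variables take values in $\{0,1\}$. Take $m$ disjoint paths, with the factor $\exp(J\,\mathbf 1[x_u=x_v])$ on each edge. Let $y_k$ be the first variable of path $k$. Join the paths to the query by the factor
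$$\exp\big(\lambda\,x_i\,g(\{k:y_k=1\})\big),\qquad\lambda>0.$$

Compare fixing the last node of every path to 1 with fixing all of them to 0. As $J\to\infty$, the difference between the two marginals of $x_i$ tends to $(1+e^{-\lambda G})^{-1}-1/2$. This is asymptotic to $\lambda G/4$ as $\lambda\to0$. Choose $\lambda$ and then $J$ so that the difference exceeds $(R'/R)\lambda G/4$ whenever all paths have at most $T$ nodes.

Run the algorithm for $T$ probes on the model in which every path has $T$ nodes. Suppose that it probes $\ell_k-1$ nodes of path $k$, so that $\sum_k\ell_k\le T-1+m$. Truncate path $k$ to $\ell_k$ nodes. No probe answer changes, so the algorithm produces the same region on the truncated model. Its frontier consists of the last nodes of the paths. Hence $\mathrm{err}(\alpha_T)>(R'/R)\lambda G/4$.

Take $N$ from the hypothesis, and let $A$ consist of $i$ and the complete paths $k\notin N$. Then $|A|\le K$, and the frontier of $A$ is $\{y_k:k\in N\}$. If the evidence fixes $x_i$, the boundary has no effect. Otherwise the log-odds of $x_i$ have the form
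$$\kappa+\log\mathbb E\,e^{\lambda g(S\cup N_\tau)}.$$
Here $N_\tau\subseteq N$ is the set of frontier ones. The constant $\kappa$ and the law of the random set $S\subseteq[m]\setminus N$ do not depend on $\tau$.

Since $g(S)\le g(S\cup N_\tau)\le g(S)+g(N)$, the log-odds vary by at most $\lambda g(N)$. The logistic function is $1/4$-Lipschitz, so $\mathrm{opt}(K)\le\lambda G/(4R)$. ∎

**Part (a).** Fix a small $\gamma>0$ and set
$$\rho=\frac{1-\gamma}{M},\qquad\rho'=(1-\gamma)\rho,\qquad m=\lfloor\gamma K\rfloor,$$
$$D=\Big\lfloor\frac{(1-\gamma)\ln K}{\ln(1/\rho')}\Big\rfloor,\qquad n=\Big\lceil\frac{D+1}{\gamma\rho}\Big\rceil.$$

Choose independent uniform subsets $U_1,\dots,U_m$ of $[n]$, each of size $\lfloor\rho n\rfloor$. A given $D$-element set lies in $U_k$ with probability at least
$$\big(\rho-(D+1)/n\big)^D\ge(\rho')^D\ge K^{\gamma-1}.$$
The probability that some $D$-element set lies in no $U_k$ is therefore at most $2^n\exp(-mK^{\gamma-1})$. This tends to zero because $n=O(\log K)$. Fix a choice in which every $D$-element set lies in some $U_k$.

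For $j\in[n]$, let $N_j=\{k:j\notin U_k\}$. These sets cover $[m]$, but no $D$ of them do. Let $g(S)$ be the least number of them needed to cover $S$. Then $g$ is monotone and subadditive, $g(N_j)\le1$, and $G\ge D+1$.

For any admissible lengths, the average of $\sum_{k\notin N_j}\ell_k$ over $j$ is at most
$$\rho(T-1+m)\le(1-\gamma^2)K\le K-1$$
for large $K$. So Lemma 3 applies with $R=D+1$. Letting $\gamma$ tend to zero slowly proves (a).

**Part (b).** Take $g(S)=|S|$. The factor at the query then splits into attractive pairwise factors, so the model is an attractive Ising model on a tree. Set
$$m=\lceil\sqrt K\rceil,\qquad p=\Big\lfloor\frac{m(K-1)}{T-1+m}\Big\rfloor.$$
The $p$ shortest paths have at most $K-1$ nodes in total. Let $N$ index the others. Lemma 3 applies with $R=m/(m-p)$, which tends to $M/(M-1)$. ∎

### Proof of Theorem 5

**Part (a).** Write $\bar A=A\cup F(A)$. We may assume that some region has $|\bar A|\le K$, since the claim is otherwise empty. Let $A$ attain $\varepsilon=\mathrm{opt}_0(K)$.

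Probe $i$ and run $2K-1$ rounds. In round $j$, let $\alpha$ be the current region. Consider all pairs $(\mu_j,A_j)$ in which $\mu_j$ is a model consistent with the probes so far, and $A_j$ is a region of $\mu_j$ with $|\bar A_j|\le K$. Choose a pair whose error $\mathrm{err}_0(A_j)$ in $\mu_j$ is within $\eta$ of the infimum. This error is at most $\varepsilon+\eta$, because $(\mu,A)$ is a candidate. Record $p_j=\mu_j(x_i=1)$, and probe the nodes of $\bar A_j\cap F(\alpha)$.

Call the round *good* if it probes no node of $\bar A$. At most $K-1$ rounds are not good.

Consider a good round. Rename the variables of $\mu_j$ outside $\alpha\cup F(\alpha)$ so that they do not occur in $\mu$. Then $\bar A_j\setminus\alpha$ and $\bar A\setminus\alpha$ are disjoint. Form a model $\nu$ from three groups of factors:

- the known factors, which meet $\alpha$;
- the factors of $\mu_j$ that meet $A_j$ but not $\alpha$;
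- the factors of $\mu$ that meet $A$ but not $\alpha$.

The scopes in the second group lie in $\bar A_j\setminus\alpha$, and those in the third lie in $\bar A\setminus\alpha$. So the factors meeting $A_j$ are the same in $\nu$ and $\mu_j$, and the factors meeting $A$ are the same in $\nu$ and $\mu$.

A marginal is a mixture over the boundary conditions of any region. Therefore
$$|p_j-\nu(x_i=1)|\le\varepsilon+\eta,\qquad|\nu(x_i=1)-\mu(x_i=1)|\le\varepsilon.$$
A majority of the rounds are good, so the median of the $p_j$ has error at most $2\varepsilon+\eta$. The number of probes is at most $1+(2K-1)(K-1)\le2K^2$.

**Encoding a formula.** Take a complete binary tree of depth $L$ rooted at $i$, with AND or OR gates at its internal nodes. Choose $J$ with $e^{-2J}=\varepsilon$.

A gate at depth $\ell$ has coupling $J_\ell=J+\ell+1$ to each child. Its field is $+J_\ell$ for OR and $-J_\ell$ for AND. A leaf has field $\pm(J+L)$ according to its truth value, which is revealed only by probing that leaf.

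The effective field $H$ of a node is its own field plus the messages from its children. A child with effective field $H'$ sends $\operatorname{artanh}(\tanh J_\ell\tanh H')$. This message has magnitude at most $J_\ell$. If $|H'|\ge J_\ell$, its magnitude is at least $\frac12\ln\cosh2J_\ell\ge J_\ell-\frac12$. A fixed frontier node sends $\pm J_\ell$.

We claim that a node at depth $\ell$ whose truth value is determined has an effective field of that sign and of magnitude at least $J+\ell$. This holds at the leaves. Inductively, an OR gate with a true child has
$$H\ge J_\ell+(J_\ell-\tfrac12)-J_\ell\ge J+\ell,$$
whatever its other child sends. With two false children it has $H\le-J_\ell+1=-(J+\ell)$. The AND gate is symmetric.

So if a subtree containing the root determines the formula, then $x_i$ equals the value of the formula with probability at least $1-\varepsilon$ under every boundary condition. Such a subtree has $\mathrm{err}_0\le\varepsilon$, and adding its frontier at most triples its size.

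**Part (b).** Use the AND of $r$ blocks, each an OR of $s$ leaves, where $r$ and $s$ are powers of two. The value true is determined by a subtree with $O(r\log s)$ nodes, and the value false by one with $O(s+\log r)$ nodes. We may thus take $s=\Theta(K)$ and $r=\Theta(K/\log K)$ and have $\mathrm{opt}_0(K)\le\varepsilon$ on every input.

Draw a true input by placing one true leaf uniformly in each block. Obtain a false input from it by switching off the true leaf of a uniformly chosen block.

Consider an algorithm with $Q$ probes on the true input. At most $2Q/s$ blocks receive more than $s/2$ leaf probes. Each of the first $s/2$ leaf probes in a block finds the true leaf with conditional probability at most $2/s$. So the algorithm finds at most $4Q/s$ true leaves in expectation.

With shared randomness, its runs on the two inputs differ only if it finds the switched leaf. This has probability at most $4Q/(rs)$. If $Q\le rs/16$, its average success probability on the two inputs is at most $5/8<2/3$. Hence $Q=\Omega(K^2/\log K)$.

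**Part (c).** Use only OR gates, with one uniformly placed true leaf. The path to that leaf determines the formula, so $\mathrm{opt}_0(K)\le\varepsilon$ for $L=\lfloor K/3\rfloor-1$.

Until that leaf is probed, the frontier is nonempty and all probed leaves are false. Fixing the frontier to all plus then makes the formula true, and fixing it to all minus makes it false. So $\mathrm{err}_0\ge1-2\varepsilon$. Finding the true leaf with probability $2/3$ takes at least $\frac23\cdot2^L$ probes. ∎
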